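# On odd denominators in fractional packings of T-joins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abdi, Cornuéjols and Palion proved that an optimal fractional packing of $T$-joins can always be chosen with a power of 2 as its denominator, and asked when 2 can be replaced by an odd prime. The denominator 4 is conjectured always to suffice. We show that odd denominators, when they exist, admit no constant bound. For every odd $k\ge3$ we construct a $(2k-1)$-graph on $8k+6$ vertices, with only trivial minimum odd cuts, that has a $\frac1t$-integral optimal packing precisely when $t$ is even or $t\ge k$. For every even $\tau\ge2$ we also construct a planar example with minimum $T$-cut size $\tau$ and least odd denominator $\tau+1$. No larger value occurs for an instance satisfying the conclusion of Seymour's cycling conjecture. Finally, in general graphs, the least odd denominator is NP-hard to approximate within any constant factor.

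## 1 Introduction

A *graft* $(G,T)$ consists of a graph $G=(V,E)$, possibly with parallel edges, and a nonempty set $T\subseteq V$ of *terminals* with $|T|$ even. A *$T$-join* is an edge set whose vertices of odd degree are exactly the terminals. A *$T$-cut* is a cut $\delta(U)$ with $|U\cap T|$ odd. We write $\tau$ for the least size of a $T$-cut, and assume that $\tau\ge1$. By the Edmonds–Johnson theorem [5] and blocking theory [11], the linear program

$$
(D)\qquad \max\Big\{\mathbf 1^\top y:\ \sum(y_J:e\in J)\le1\ \ \forall e\in E,\quad y_J\ge0\ \ \forall J\text{ a $T$-join}\Big\}
$$

has optimal value $\tau$. Call an integer $t\ge1$ a *denominator* of the graft if $(D)$ has a $\frac1t$-integral optimal solution. Equivalently, some list of $t\tau$ $T$-joins, with repetitions allowed, uses every edge at most $t$ times. Lists can be concatenated, so the denominators are closed under addition.

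Which numbers are denominators? Abdi, Cornuéjols and Palion [2] proved that some power of 2 always is. Their proof reduces to *$r$-graphs*, the $r$-regular graphs in which every *odd cut* $\delta(U)$, $|U|$ odd, has at least $r$ edges. For these graphs we always take $T=V$. Counting degrees shows that $t$ is then a denominator if, and only if, some list of perfect matchings uses every edge exactly $t$ times. The generalized Fulkerson conjecture [16] says that 2 is a denominator of every $r$-graph. It would make 4 a denominator of every graft.

The last section of [2] asks about powers of an odd prime $p$, that is, about *$p$-adic* optimal solutions. Parity can exclude all odd denominators at once, as it does for the Petersen graph. It also does so for $K_{2,3}$ when the only non-terminal is a vertex of degree three. There, every edge lies in a minimum $T$-cut, so the edges at the non-terminal are used $3t$ times in total, and this number must be even. (This is Seymour's clutter $Q_6$ [15]; see also [1]. It has no Petersen minor, so Conjecture 4.1 of [2] needs a parity hypothesis.)

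Suppose that an odd denominator does exist. Must there be a small one, as is conjectured for powers of 2? Our main result says no. For odd $k\ge1$, let

$$S_k:=\{t\ge1:\ t\text{ is even or }t\ge k\}.$$

A cut is *trivial* if one of its shores is a single vertex.

**Theorem 1.1.** *For every odd $k\ge3$ there is a $(2k-1)$-graph on $8k+6$ vertices in which every minimum odd cut is trivial, and whose set of denominators is $S_k$.*

In terms of edge-colouring, replacing every edge of this graph by $t$ parallel edges gives a class 1 graph exactly when $t\in S_k$. The graph has a $p$-adic optimal packing for every prime $p$, but for odd $p$ every such packing has an entry with denominator at least $(|V|-6)/8$. Moreover, an additively closed set of positive integers that contains 2 is either the set of even numbers or some $S_k$. The Petersen graph realizes the former, and regular bipartite graphs realize $S_1$. Thus every set of denominators allowed by the generalized Fulkerson conjecture occurs.

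The graphs of Theorem 1.1 belong to the base case of [2], Theorem 2.4 there. That case rests on two facts. The vector $2\cdot\mathbf 1$ lies in the lattice generated by the perfect matchings [12], and it lies in the relative interior of the cone they generate. One might hope to bound the denominators by proving that every lattice point deep enough inside the cone is a sum of perfect matchings. The depth required is at least linear in the number of vertices.

**Corollary 1.2.** *For every odd $d\ge1$ there are a graph on $8d+22$ vertices and a vector $w$, lying in both the lattice and the cone generated by its perfect matchings, such that*

1. *$w_e\ge d$ for every edge $e$,*
2. *$w(\delta(U))\ge w(\delta(v))+2d$ for every non-trivial odd cut $\delta(U)$ and every vertex $v$, and*
3. *$w$ is not a sum of incidence vectors of perfect matchings.*

Is the Petersen graph needed for large odd denominators? For general grafts it is not. A graft is *cycling* if, whenever $w\in\mathbb Z^E_{\ge0}$ gives all $T$-cuts weights of the same parity, some list of $\min\{w(B):B\text{ a $T$-cut}\}$ $T$-joins uses each edge $e$ at most $w_e$ times. Seymour's cycling conjecture predicts that every graft with no Petersen graft minor is cycling ([17]; see [6]).

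**Theorem 1.3.**

1. *For every even $\tau\ge2$ there is a planar graft on $2\tau+4$ vertices, with minimum $T$-cut size $\tau$, whose set of denominators is $S_{\tau+1}$.*
2. *If a cycling graft has an odd denominator, then its set of denominators is $S_k$ for some odd $k\le\min\{\tau+1,|V|-1\}$.*

A recent preprint of Jiang, Ma and Shi [9] proves that planar $r$-graphs are $r$-edge-colourable, which implies that planar grafts are cycling (see §4). Given their theorem, $\tau+1$ is therefore the exact worst case for planar grafts with $\tau$ even. None of our numbered results depends on [9].

Finally, the least odd denominator is hard even to estimate.

**Theorem 1.4.** *Fix an odd $k\ge3$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm distinguishes the grafts whose set of denominators is $S_1$ from those whose set of denominators is $S_k$.*

In particular, for every fixed odd $t$, it is NP-hard to decide whether $(D)$ has a $\frac1t$-integral optimal solution. For $t=1$ this follows from Holyer's theorem [7]. All our constructions have half-integral optimal packings, so they leave the conjectured denominator 4 open.

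The closest earlier result is due to Máčajová, Mazzuoccolo, Mkrtchyan and Zerafa ([13], Proposition 3.8). They construct cubic graphs that become class 1 only after many perfect matchings are added, because each of many Petersen fragments needs a matching of its own. Theorem 1.1 uses the same counting principle. Their fragments, however, are cut off by minimum odd cuts, so their graphs have no odd denominator at all. Gadgets made from the Petersen graph with multiplied edges appear in Rizzi's work on $r$-graphs [14], and Katthän [10] found holes deep inside the semigroups of lattice simplices. We know of no earlier unbounded lower bound on the least odd denominator of a graft that has one.

## 2 Petersen blocks and rims

Our constructions force many separate parity defects to be repaired from one limited supply. This section describes the two gadgets that create the defects.

**Petersen blocks.** A *block* consists of a cycle $v_0v_1\cdots v_7v_0$ and two *chords* $v_1v_5$ and $v_3v_7$. Four edges, called *ports*, join it to the rest of the graph: $\alpha_1$ at $v_0$, $\alpha_2$ at $v_4$, $\beta_1$ at $v_2$, and $\beta_2$ at $v_6$. This is the Petersen graph with two adjacent vertices removed, familiar from the dot product of snarks [8].

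Let $R_0,R_1$ be the two perfect matchings of the 8-cycle, and let

$$
\begin{aligned}
L_{11}&:=\{\alpha_1,\beta_1,v_1v_5,v_3v_4,v_6v_7\}, &
L_{12}&:=\{\alpha_1,\beta_2,v_3v_7,v_1v_2,v_4v_5\},\\
L_{21}&:=\{\alpha_2,\beta_1,v_3v_7,v_0v_1,v_5v_6\}, &
L_{22}&:=\{\alpha_2,\beta_2,v_1v_5,v_2v_3,v_7v_0\}.
\end{aligned}
$$

Each $L_{xy}$ covers every vertex of the block once. Furthermore,

($\star$) the four sets $L_{xy}$ together use every port and every chord twice, and every edge of the 8-cycle once.

Let $Z$ be the edge set of the 5-cycle $v_1v_2v_3v_4v_5v_1$. The next lemma adapts the usual parity obstruction for the Petersen graph [16, 12].

**Lemma 2.1.** *In a graph containing a block, let $\mathcal M$ be a list of perfect matchings that uses the four ports equally often. If $\sum_{M\in\mathcal M}|M\cap Z|$ is odd, then some member of $\mathcal M$ contains both $\alpha_1$ and $\alpha_2$.*

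*Proof.* Write $\alpha(M):=|M\cap\{\alpha_1,\alpha_2\}|$ and $\beta(M):=|M\cap\{\beta_1,\beta_2\}|$. The block has eight vertices, so $\alpha(M)\equiv\beta(M)\pmod2$. Suppose that $\alpha(M)\le1$ for all $M\in\mathcal M$. Then $\beta(M)\ge\alpha(M)$ for all $M$. The two sides have the same sum over $\mathcal M$, so $\alpha(M)=\beta(M)\in\{0,1\}$ for every $M$.

If $M$ contains no port, then it matches $v_0,v_2,v_4,v_6$ to the other four vertices of the block, so it contains $R_0$ or $R_1$. If its ports are $\alpha_1,\beta_1$, then it must contain $v_1v_5$, and then $v_3v_4$ and $v_6v_7$, so it contains $L_{11}$. By rotation, if its ports are $\alpha_x,\beta_y$, then it contains $L_{xy}$. Each of these six sets has zero or two edges in $Z$, a contradiction. □

**Rims.** Let $\tau\ge2$ be even. A *$\tau$-frame* is a bipartite graph $H$ that has a spanning $\tau$-regular subgraph, together with a partition of each $\delta_H(v)$ into an odd number of *classes*. Classes may be empty, so any partition can be completed to one with an odd number of classes.

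The *expansion* of the frame is the following graft. Replace each vertex $v$, with classes $C_1,\dots,C_\ell$, by a cycle $u_1m_1u_2m_2\cdots u_\ell m_\ell u_1$, called its *rim*. For $\ell=1$ this cycle has length two. Attach the edges of $C_i$ to $u_i$, and replace every rim edge by a bundle of $\tau/2$ parallel edges. The terminals are the vertices $m_i$ of all the rims. Their number is even, because every rim has an odd number of them and $|V(H)|$ is even.

**Lemma 2.2.** *The expansion of a $\tau$-frame $H$ has minimum $T$-cut size $\tau$, and 2 is one of its denominators. For an integer $t\ge1$, consider the following conditions on $z\in\{0,1,\dots,t\}^{E(H)}$:*

$$z(C)\equiv t|C|\pmod 2\qquad\text{for every class }C,\tag{1}$$

$$z(\delta_H(v))\le t(\deg_H(v)-\tau)\qquad\text{for every }v\in V(H).\tag{2}$$

*If $t$ is a denominator, then (1) and (2) have a solution. If they have a solution with equality throughout (2), then $t$ is a denominator.*

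*Proof.* Suppose first that $z$ satisfies (1), and (2) with equality. Let $x:=t\mathbf 1-z$. Then $x(C)$ is even for every class $C$, and $x(\delta_H(v))=t\tau$ for every $v$. By Kőnig's edge-colouring theorem, $x$ is the sum of the incidence vectors of $t\tau$ perfect matchings of $H$. We extend these to $T$-joins, one rim at a time.

For each $i$, a rim has exactly two edge sets whose vertices of odd degree are $u_i,m_1,\dots,m_\ell$, and these two sets are complementary. Exactly $x(C_i)$ of the matchings meet the rim at $u_i$. Give one of the two sets to half of them, and the other set to the other half. Once all rims have been treated, we have $t\tau$ $T$-joins. Every bundle is used $t\tau/2$ times, and we distribute these uses so that each of its edges is used $t$ times. Thus no edge is used more than $t$ times.

For $t=2$ we can take $z=0$ on a spanning $\tau$-regular subgraph and $z=2$ elsewhere. The resulting list shows that every $T$-cut has at least $\tau$ edges. As $|\delta(m_i)|=\tau$, the minimum is $\tau$. This proves the first and last assertions.

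Now let $t$ be a denominator, and let $x_e$ count the uses of $e$ in a corresponding list. Every rim edge lies in a minimum $T$-cut $\delta(m_i)$, so it is used exactly $t$ times. Since $u_i$ is not a terminal, $t\tau+x(C_i)$ is even, and hence so is $x(C_i)$. Since $\delta_H(v)$ is a $T$-cut of the expansion, $x(\delta_H(v))\ge t\tau$. Therefore $z_e:=t-x_e$, $e\in E(H)$, satisfies (1) and (2). □

## 3 Proof of the main theorem

*Proof of Theorem 1.1.* Take six vertices $a,a_1,a_2,b,b_1,b_2$ with the edges

$$ab,\quad aa_1,\quad aa_2,\quad bb_1,\quad bb_2.$$

Add $k$ disjoint blocks. In every block, let the ports $\alpha_1,\alpha_2,\beta_1,\beta_2$ end at $a_1,a_2,b_1,b_2$, respectively. Call $ab$, the ports and the chords *light*, and all other edges *heavy*. Let $G_k$ be obtained by replacing each heavy edge by $k-1$ parallel edges.

Each vertex of $X:=\{a_1,a_2,b_1,b_2\}$ meets one heavy edge and $k$ light edges. Every other vertex meets two heavy edges and one light edge. So $G_k$ is $(2k-1)$-regular, and it has $8k+6$ vertices.

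**Claim 1.** *Every non-trivial odd cut of $G_k$ has at least $2k+1$ edges.*

*Proof of Claim.* Let $\delta(U)$ be such a cut. Its size is odd, so it suffices to find $2k$ edges in it. After complementing $U$ if necessary, we have $|U\cap X|\le2$. Call a block *split* if it meets both shores. The 8-cycle of a split block contributes at least $2(k-1)\ge4$ edges to the cut. A block disjoint from $U$ contributes $|U\cap X|$ ports, and a block contained in $U$ contributes $4-|U\cap X|$ ports.

If $|U\cap X|=2$, then each of the $k$ blocks contributes at least two edges, as required.

Suppose that $|U\cap X|=1$. One of the heavy paths $a_1aa_2$ and $b_1bb_2$ is cut, which gives $k-1$ edges. Every block contributes at least one edge, and at least three if it meets $U$. So we are done if some block meets $U$. Otherwise $U$ consists of $a$, $b$ and one vertex of $X$, and $|\delta(U)|=3(k-1)+k\ge2k$.

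Suppose finally that $U\cap X=\emptyset$. Each of $a,b$ that lies in $U$ contributes $2(k-1)$ edges going to $X$. Each split block contributes at least $2(k-1)$ edges, and each block inside $U$ contributes four. These contributions are disjoint. As $|U|$ is odd, one of the first two kinds occurs, so we are done if there is a second contribution. Otherwise, since $|U|\ge3$, the set $U$ lies within one block. If $U$ is not an arc of the 8-cycle, then that cycle contributes at least $4(k-1)\ge2k$ edges. An arc with three vertices is left by three light edges, and an arc with five or seven vertices is left by at least two ports. In both cases $|\delta(U)|\ge2(k-1)+2$. ◇

Thus $G_k$ is a $(2k-1)$-graph whose minimum odd cuts are all trivial. From now on we work in the underlying simple graph. An integer $t$ is a denominator of $G_k$ exactly when some list of perfect matchings uses every light edge $t$ times and every heavy edge $t(k-1)$ times.

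**Claim 2.** *Every odd denominator $t$ satisfies $t\ge k$.*

*Proof of Claim.* Take a list as above. In each block, $Z$ consists of four heavy edges and one light edge. These are used $t(4k-3)$ times in total, which is odd. By Lemma 2.1, for every $i\in\{1,\dots,k\}$ some member $M_i$ of the list matches both $a_1$ and $a_2$ into block $i$. The matchings $M_1,\dots,M_k$ are distinct. Each contains $ab$, since the only neighbours of $a$ are $a_1,a_2,b$. But $ab$ is used only $t$ times. ◇

It remains to construct lists for $t=2$ and $t=k$. Write $L^i_{xy}$ for the copy of $L_{xy}$ in block $i$, and let

$$N^i_{xy}:=L^i_{xy}\cup\{aa_{3-x},\,bb_{3-y}\}.$$

This matching covers $X\cup\{a,b\}$ and block $i$, and misses the other blocks. Every matching below likewise covers $X\cup\{a,b\}$, and covers each block either entirely or not at all. It becomes perfect when $R_0$ or $R_1$ is added in each block that it misses.

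**Claim 3.** *2 is a denominator.*

*Proof of Claim.* Start with all $4k$ matchings $N^i_{xy}$. Replace $N^1_{11},N^1_{22},N^2_{11},N^2_{22}$ by the two matchings

$$\{ab\}\cup L^1_{11}\cup L^2_{22}\qquad\text{and}\qquad\{ab\}\cup L^1_{22}\cup L^2_{11}.$$

The new list has $4k-2$ members. It uses $ab$ twice, and each of $aa_1,aa_2,bb_1,bb_2$ exactly $2k-2$ times. Every $L^i_{xy}$ still occurs once, so by ($\star$) every port and chord is used twice. Each block is missed by $4k-6$ members. Add its $R_0$ to half of them and its $R_1$ to the others. Every edge of an 8-cycle is then used $1+(2k-3)=2(k-1)$ times. ◇

**Claim 4.** *$k$ is a denominator.*

*Proof of Claim.* Let $F^i$ be the matching formed by $ab$ and the four ports and two chords of block $i$. Take every $F^i$ once and every $N^i_{xy}$ exactly $(k-1)/2$ times. This list has $k(2k-1)$ members. It uses $ab$ exactly $k$ times, and each of $aa_1,aa_2,bb_1,bb_2$ exactly $k(k-1)$ times. By ($\star$), it uses every port and chord $1+(k-1)=k$ times.

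Each block is missed by $(k-1)(2k-1)$ members, an even number. Add its $R_0$ to half of them and its $R_1$ to the others. Every edge of an 8-cycle is then used

$$\frac{k-1}{2}+\frac{(k-1)(2k-1)}{2}=k(k-1)$$

times. ◇

The numbers 2 and $k$ generate $S_k$ under addition, so every member of $S_k$ is a denominator. By Claim 2 there are no others. □

*Proof of Corollary 1.2.* Take $G_k$ with $k=d+2$, and let $w:=d\cdot\mathbf 1$. By Claims 3 and 4, both $2\cdot\mathbf 1$ and $k\cdot\mathbf 1$ are sums of perfect matchings. Hence $w$ lies in the cone, and $w=k\cdot\mathbf 1-2\cdot\mathbf 1$ lies in the lattice. The first property is clear, the second follows from Claim 1, and the third from Claim 2. □

## 4 Planar and cycling grafts

*Proof of Theorem 1.3.* For the first part, let $k:=\tau+1$, and let $H$ consist of two vertices joined by $k$ parallel edges. At one vertex, let every edge form its own class. At the other, let all edges form one class. This is a $\tau$-frame. Apart from parallel edges, its expansion is a wheel with a subdivided rim and a pendant vertex at the hub. It is planar and has $2k+2=2\tau+4$ vertices.

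We apply Lemma 2.2, by which 2 is a denominator. If $t$ is an odd denominator, then (1) makes every $z_e$ odd, and (2) gives $k\le z(E(H))\le t$. For $t=k$, the vector $z=\mathbf 1$ satisfies (1), and (2) with equality. So the set of denominators is $S_k$.

For the second part, let $(G,T)$ be cycling. The weights $2\cdot\mathbf 1$ show that 2 is a denominator. Let $s$ be an odd denominator, and let $x_e$ count the uses of $e$ in a corresponding list of $s\tau$ $T$-joins.

**Claim.** *There is a forest $F\subseteq E$ that avoids every minimum $T$-cut and satisfies $|B|-|B\cap F|\equiv\tau\pmod2$ for every $T$-cut $B$.*

*Proof of Claim.* Start with $F:=\{e:x_e\text{ is even}\}$. Every edge of a minimum $T$-cut has $x_e=s$, so it is not in $F$. A $T$-join meets a $T$-cut $B$ in an odd number of edges, so

$$|B|-|B\cap F|\equiv x(B)\equiv s\tau\equiv\tau\pmod2.$$

Removing a cycle from $F$ preserves both properties. Repeat this until $F$ is a forest. ◇

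Let $t\ge\min\{\tau,|V|-2\}$ be a positive odd integer, and put $w:=t\mathbf 1-\chi_F\ge\mathbf 0$. By the claim, $w(B)\equiv t\tau\pmod2$ for every $T$-cut $B$, and $w(B)=t\tau$ if $|B|=\tau$. If $|B|=\tau+j$ with $j\ge1$, then

$$|B\cap F|\le\min\{\tau+j,\,|V|-1\}\le t+j\le tj+1.$$

Hence $w(B)\ge t\tau-1$, and parity gives $w(B)\ge t\tau$. Since the graft is cycling and $w\le t\mathbf 1$, it follows that $t$ is a denominator. The least odd denominator $k$ is therefore at most $\min\{\tau+1,|V|-1\}$, and the set of denominators is $S_k$. □

We include the reduction that connects this theorem with [9]. It is due to Guenin (see [4]).

**Proposition 4.1.** *If every planar $r$-graph is $r$-edge-colourable, for all $r\ge1$, then every planar graft is cycling.*

*Proof.* Replace weights by parallel edges. It suffices to show that a planar graft has $r\ge1$ disjoint $T$-joins if every $T$-cut has size in $\{r,r+2,r+4,\dots\}$. We use induction on $|V|+|E|$. We may delete loops and treat components separately, so assume that $G$ is connected and loopless.

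Suppose that a non-trivial $T$-cut has size $r$. On either shore, some component contains an odd number of terminals and so meets all $r$ edges of the cut. Hence both shores are connected. Contracting either shore to a terminal gives a smaller planar graft, which has $r$ disjoint joins by induction. Each join uses exactly one edge of the cut, and uniting the joins that use the same edge gives the result.

So assume that every $T$-cut of size $r$ is trivial. If all vertices are terminals of degree $r$, then $G$ is a planar $r$-graph and we are done. Otherwise let $u$ be a vertex that is not a terminal of degree $r$. If $u$ has only one neighbour, delete $u$ when $u\notin T$, and delete two of its edges when $u\in T$. If $u$ has several neighbours, choose edges $uv,uv'$ with $v\ne v'$ that are consecutive around $u$, and replace them by an edge $vv'$. This lowers the size of every cut by zero or two, and changes no degree except that of $u$. In each case the smaller graft is planar and satisfies the hypothesis, and its disjoint $T$-joins lift to $G$. □

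## 5 Hardness of approximation

Condition (1) lets a path in a frame carry one parity bit through many rims. We use this to encode vertex colourings. Having one constraint for each clique, and finishing with Ramsey's theorem, follows the reduction of Chekuri and Khanna for vector scheduling [3]. We need the following result.

**Theorem 5.1** (Zuckerman [18])**.** *For every $\varepsilon>0$, it is NP-hard to approximate the chromatic number of an $n$-vertex graph within a factor $n^{1-\varepsilon}$.*

*Proof of Theorem 1.4.* Let $\Gamma$ be a graph on $n$ vertices, and let $q\le n+1$ be a positive odd integer. The *colours* are $1,\dots,q$. Put $\tau:=2k+q-1$, and build a graph $H$ as follows.

- For every $\gamma\in V(\Gamma)$, take vertices $s_\gamma,s'_\gamma$ joined by $2k$ *padding edges*.
- For every $k$-clique $Q$ of $\Gamma$ and every colour $c$, take vertices $h_{Q,c},h'_{Q,c}$ joined by $q+1$ padding edges.
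- For every $\gamma$ and $c$, let $Q_1,\dots,Q_j$ be the $k$-cliques containing $\gamma$, where $j\ge0$. Add a path $P_{\gamma,c}$ of new edges with vertex sequence
$$s_\gamma,\ h'_{Q_1,c},\ h_{Q_1,c},\ \dots,\ h'_{Q_j,c},\ h_{Q_j,c},\ s'_\gamma .$$

Every edge joins a primed vertex to an unprimed one. The vertices $s_\gamma,s'_\gamma$ have degree $\tau+1$, and the vertices $h_{Q,c},h'_{Q,c}$ have degree $\tau+2$. Deleting one padding edge from each pair of the first kind, and two from each pair of the second, leaves a $\tau$-regular graph.

At every vertex, the padding edges form one class. At $s_\gamma$ and at $s'_\gamma$, the $q$ path edges form one class. At $h_{Q,c}$ and at $h'_{Q,c}$, each of the $k$ paths through the vertex supplies a class of two edges. After adding empty classes where needed, we have a $\tau$-frame. Let $(G_q,T_q)$ be its expansion. For fixed $k$, it can be built in polynomial time.

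**Claim 1.** *An odd $t$ is a denominator of $(G_q,T_q)$ if, and only if, there is a map $f:V(\Gamma)\to\{1,\dots,q\}$ under which no $k$-clique has more than $t$ vertices of one colour.*

*Proof of Claim.* Let $t$ be an odd denominator, and take $z$ from Lemma 2.2. By (1), the sum of $z$ over the $q$ path edges at $s_\gamma$ is odd. Choose $f(\gamma)$ so that $z$ is odd on the first edge of $P_{\gamma,f(\gamma)}$. Any two consecutive edges of this path form a class, so $z$ is odd on the whole path. If $d$ vertices of $Q$ receive colour $c$, then (2) gives

$$2d\le z(\delta_H(h_{Q,c}))\le2t.$$

Conversely, let $f$ be given. Put $z=1$ on the edges of the paths $P_{\gamma,f(\gamma)}$. For each $\gamma$, put $z=t-1$ on one padding edge between $s_\gamma$ and $s'_\gamma$. For each $Q$ and $c$, put $z=t-d$ on two padding edges between $h_{Q,c}$ and $h'_{Q,c}$, where $d$ is the number of vertices of $Q$ with colour $c$. Put $z=0$ elsewhere. Then (1) holds, and (2) holds with equality, so $t$ is a denominator. ◇

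In particular, $k$ is always a denominator. So is 2, by Lemma 2.2, and thus the set of denominators contains $S_k$. It equals $S_1$ if $q\ge\chi(\Gamma)$.

**Claim 2.** *If the set of denominators of $(G_q,T_q)$ is not $S_k$, then $\chi(\Gamma)\le2^kn^{1-1/k}q$.*

*Proof of Claim.* Some odd $t<k$ is a denominator. By Claim 1, $V(\Gamma)$ can be partitioned into $q$ sets, none containing a $k$-clique. Let $d:=\lceil n^{1/k}\rceil$. The Ramsey number $R(k,d)$ is at most $\binom{k+d-2}{k-1}\le d^{k-1}$. From each of the $q$ sets we can therefore remove stable sets of size $d$ until fewer than $d^{k-1}$ vertices remain. Each set can thus be properly coloured with at most $n/d+d^{k-1}\le2^kn^{1-1/k}$ colours. ◇

Suppose that a polynomial-time algorithm distinguishes the two cases of the theorem. Run it on $(G_q,T_q)$ for every odd $q\le n+1$, and let $q$ be the least value for which it answers $S_1$. Then $q\le\chi(\Gamma)+1\le2\chi(\Gamma)$, and Claim 2 applies to this $q$. Hence

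$$q/2\le\chi(\Gamma)\le2^kn^{1-1/k}q.$$

For large $n$, this determines $\chi(\Gamma)$ within a factor $n^{1-1/(2k)}$. By Theorem 5.1, $\mathrm P=\mathrm{NP}$. □

## 6 A conjecture

In all our examples the least odd denominator is at most $\tau+1$, and Theorem 1.3 proves this bound for cycling grafts. We have not proved a linear upper bound for arbitrary grafts, but we expect one.

**Conjecture 6.1.** *There is a constant $C$ such that every graft with an odd denominator has one that is at most $C\tau$.*

By Theorem 1.1, this order of growth would be best possible even for $r$-graphs whose minimum odd cuts are all trivial. For cubic graphs, the conjecture says that if some odd multiple of the graph is class 1, then so is an odd multiple bounded by an absolute constant. A related question is Problem 3.10 of [13].
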